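# The Exact Complexity of Decentralized SGD over All Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rates for decentralized SGD contain a term that grows with data heterogeneity and with the mixing time of the network. The lower bounds supporting this term fix the stepsize or prescribe its decay. We determine the complexity of the method under the *best* stepsize schedule.

Let $N$ be the number of iterations needed by centralized SGD, $D$ the heterogeneity term per unit of mixing time, and $\tau/p$ the mixing time in the framework of Koloskova et al. (2020). When heterogeneity is the main source of disagreement, the optimal complexity is
$$\Theta\Big(N+\frac{\tau}{p}\,N\log\Big(1+\frac DN\Big)\Big).$$
This holds up to absolute constants for convex and non-convex problems, and up to a logarithm for strongly convex ones. A constant stepsize is optimal when $D\le N$. Otherwise it is optimal to pause for gossip after every step.

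The convex lower bounds hold network by network, even for stepsizes chosen in hindsight. In the noise-dominated regime, the non-convex bound extends, without its logarithm, to stepsizes of any sign and size. In particular, no schedule shortens the transient phase that precedes linear speedup.

## 1 Introduction

In decentralized SGD each worker stores one model, takes stochastic gradient steps on its own data, and averages with its neighbors. Koloskova et al. (2020) gave a common analysis of this method for changing topologies and local updates. They also proved that its heterogeneity term, the cost of *client drift*, is necessary.

Their algorithm accepts any sequence of stepsizes, but their lower bound treats only constant ones. The difference matters. Their hard instance is $f_i(x)=\frac12(x-y_i)^2$, and the schedule $1,0,0,\dots$ solves it at the speed of gossip. Moreover, unconventional schedules are now known to change the rates of basic methods. Occasional long steps accelerate gradient descent (Altschuler & Parrilo, 2025), and negative steps make gradient descent-ascent converge (Shugart & Altschuler, 2025).

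This leaves open whether client drift is a cost of the method or only of the way it is tuned. We answer this question by optimizing over all schedules.

### 1.1 Contributions

- We show that, up to constants, the best schedule is a constant stepsize that is switched on and off periodically. We compute its complexity.
- For convex and strongly convex problems, we prove the lower bound on each network. A single instance defeats all schedules at once.
- On sufficiently symmetric networks, the convex result also gives the exact contribution of gradient noise through the full spectrum. This includes identical data.
- For non-convex problems, we cover unbounded and negative stepsizes, as well as clipping, normalization and AdaGrad-Norm.
- We conclude that the transient times $n^3(\tau/p)^4$ and $n(\tau/p)^2$ of constant-stepsize decentralized SGD are optimal among schedules.

## 2 Related Work

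Lower bounds on the drift of local SGD appear in Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024). They concern stepsizes that are constant at least between two synchronizations. For gossip methods, Jakovetić et al. (2014) treat polynomially decaying stepsizes. Pu et al. (2022) and Yuan et al. (2023) bound transient times for standard stepsize choices. Qu & Li (2018) exclude linear convergence for a class of memoryless methods with convergent stepsizes.

Vogels et al. (2023), Takezawa et al. (2026) and Versini et al. (2026) refine the dependence on the topology. Our spectral noise parameter is of the kind used in the first two of these works. Michelusi (2026) designs multi-stage stepsizes for decentralized gradient descent.

Using several gossip rounds per gradient step is a standard device (Jakovetić et al., 2014; Berahas et al., 2019). Our contribution is that no schedule improves on it. Methods that keep additional vectors can avoid polynomial dependence on heterogeneity (Lu & De Sa, 2021; Kluger et al., 2026), and our lower bounds do not apply to them.

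Our non-convex construction borrows an idea of Drori & Shamir (2020): noise in fresh directions can lift the iterates onto higher plateaus.

## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$, where $n\ge2$ and $f_i(x)=\mathbb E F_i(x,\xi_i)$. Samples are independent, all workers start at $0$, and the dimension is unrestricted.

### 3.1 Assumptions on the objective and the noise

**Non-convex case.** Each $f_i$ is $L$-smooth and $f(0)-\inf f\le F_0$. At every $x$, each stochastic gradient has variance at most $\sigma^2$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Convex cases.** Each $F_i(\cdot,\xi)$ is convex and $L$-smooth, and each $f_i$ is $\mu$-strongly convex with $\mu\ge0$. There is a minimizer $x^\star$ with $\|x^\star\|\le R_0$ and
$$\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2,\qquad \frac1n\sum_i\mathbb E\|\nabla F_i(x^\star,\xi_i)-\nabla f_i(x^\star)\|^2\le\sigma^2 .$$

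### 3.2 Notation

Let $\bar x^{(t)}$ be the average of the workers' iterates, and let $\hat x$ be a convex combination of $\bar x^{(0)},\dots,\bar x^{(T)}$. Two parameters, $\kappa$ and $G$, let us treat the three classes together.

| class | goal | $\kappa$ | $G^2$ |
|---|---|---|---|
| non-convex | $\min_t\mathbb E\Vert\nabla f(\bar x^{(t)})\Vert^2\le\epsilon$ | $LF_0/\epsilon$ | $\epsilon$ |
| convex | $\mathbb Ef(\hat x)-f^\star\le\epsilon$ | $LR_0^2/\epsilon$ | $L\epsilon$ |
| strongly convex | $\mathbb Ef(\hat x)-f^\star\le\epsilon$ | $L/\mu$ | $L\epsilon$ |

We assume $\kappa\ge1$ and define
$$N=\kappa\Big(1+\frac{\sigma^2}{nG^2}\Big),\qquad D=\frac{\kappa\zeta}{G}.$$
For instance, in the non-convex case $N=\frac{LF_0}{\epsilon}+\frac{LF_0\sigma^2}{n\epsilon^2}$ and $D=\frac{LF_0\zeta}{\epsilon^{3/2}}$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constant $C_0$ is absolute and sufficiently large. We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and use $0^0=1$.

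## 4 Decentralized SGD with a Stepsize Schedule

### 4.1 Algorithm

Given stepsizes $(\eta_t)$, the method is
$$x_i^{(t+1)}=\sum_j W^{(t)}_{ij}\Big(x_j^{(t)}-\eta_t\nabla F_j(x_j^{(t)},\xi_j^{(t)})\Big).\tag{1}$$

Let $T^\star$ be the least $T$ for which some schedule in $[0,1/L]^T$, with some output weights, reaches the goal on every instance of the class. The schedule may depend on the network and on all parameters. Theorems 2 and 3 also treat larger and negative stepsizes.

### 4.2 Mixing matrices

Fix a symmetric doubly stochastic matrix $W$ whose eigenvalues satisfy
$$1=\lambda_1>\lambda=\lambda_2\ge\dots\ge\lambda_n\ge-\lambda .$$
The last inequality holds, for example, for every lazy gossip matrix. We use $W^{(t)}=W$ when $\tau$ divides $t+1$, and $W^{(t)}=I$ otherwise. Local SGD is the case $W=J$. Random topologies are treated in Corollary 5.

Define
$$H=\frac{\tau}{1-\lambda},\qquad \delta(s,t)=\lfloor t/\tau\rfloor-\lfloor s/\tau\rfloor,\qquad q(j)=\max_i\,(W^{2j}-J)_{ii}.$$
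The consensus parameter of Koloskova et al. is $p=1-\lambda^2$, so $H\asymp\tau/p$. A gradient taken at time $s$ has undergone $\delta(s,t)$ gossip steps by time $t$. We have $\lambda^{2j}/n\le q(j)\le\lambda^{2j}$ and $q(j+1)\le\lambda^2q(j)$.

Let $v_1,\dots,v_n$ be the rows of the projector onto the $\lambda$-eigenspace, scaled so that $\frac1n\sum_i\|v_i\|^2=1$. Then
$$\sum_iv_i=0,\qquad \sum_jW_{ij}v_j=\lambda v_i,\qquad \chi:=\max_i\|v_i\|^2\in[1,n].$$

We call $W$ *walk-regular* if each of its powers has a constant diagonal. In that case $\|v_i\|=1$ for all $i$, since the projector is a polynomial in $W$. Rings, tori, hypercubes and complete graphs with their usual weights are examples.

### 4.3 Periodic schedules

A *pattern* is a pair of integers $(h,k)$ with $1\le h\le\tau$, $k\ge1$ and $\min\{h,k\}=1$. It uses one constant stepsize in the first $h$ of every $\tau k$ iterations, and stepsize zero in the others. The pattern $(\tau,1)$ is the ordinary constant schedule.

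For a sequence $K$, put
$$K[h,k]=(h-1)K(0)+h\sum_{j\ge1}K(jk).$$
Let $\Lambda$ and $Q$ be this quantity for $K(j)=\lambda^j$ and $K=q$, respectively. Thus $1+\Lambda=h/(1-\lambda^k)$. Set $\Gamma=\zeta\Lambda+\sigma\sqrt Q$ and
$$\mathcal T=\min_{(h,k)}\frac{\tau k}{h}\Big(N+\frac{\kappa\Gamma}{G}\Big),\qquad \mathcal T_0=\min_{(h,k)}\frac{\tau k}{h}\big(N+D\Lambda\big).$$
Since $\frac{\tau k}h(1+\Lambda)\ge H$, we have
$$\mathcal T\ \ge\ \mathcal T_0\ \ge\ \max\big\{N,\ H\min\{N,D\}\big\}.\tag{2}$$

## 5 Convergence Results

### 5.1 Upper Bound

**Theorem 1.** *In the convex and non-convex cases, a pattern reaches the goal within $C(\mathcal T+\kappa H)$ iterations. In the strongly convex case this holds with an additional logarithmic factor.*

### 5.2 Lower Bounds

We consider two regimes:

- **(R)** $\kappa\ge C_0\chi$ and $\zeta\ge C_0G$. In the strongly convex case we also require $\mu R_0^2\ge C_0\epsilon$.
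- **(R′)** $\kappa\ge C_0$ and $\sigma^2\ge C_0\,nG^2H\log(2H)$.

For convex and non-convex problems with $\zeta>0$, (R) holds for all small $\epsilon$. Regime (R′) allows $\zeta=0$. In both regimes (2) gives $\mathcal T\ge\kappa H$, so Theorem 1 gives $O(\mathcal T)$ iterations.

**Theorem 2 (convex cases).** *Assume (R) and $T<c\,\mathcal T_0$. In both the convex and the strongly convex class there is an instance with the following property. With probability at least $3/4$,*
$$f(\hat x)-f^\star>2\epsilon$$
*holds simultaneously for all schedules in $[0,1/L]^T$ and all output weights. Moreover:*

1. *In the convex class with walk-regular $W$, this holds for $T<c\,\mathcal T$, under either (R) or (R′).*
2. *Under (R) and $\sigma^2\ge nG^2$, the stepsize range may be enlarged to $[0,c\kappa/L]$.*

**Theorem 3 (non-convex case).** *Let $W$ be walk-regular and assume (R). Consider a schedule and a horizon satisfying one of the following:*

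- *(a) $0\le\eta_t\le1/L$ and $T<c\,\mathcal T_0$;*
- *(b) $\sigma^2\ge C_0nG^2$, $\eta_t\ge0$ and $T<c\,\mathcal T_0$;*
- *(c) $\sigma^2\ge C_0nG^2$, the $\eta_t$ are arbitrary real numbers, and $T<c\,(N+H\min\{N,D\})$.*

*Then there is an instance on which $\|\nabla f(\bar x^{(t)})\|^2\ge4\epsilon$ for all $t\le T$, with probability one. The same holds if every worker computes its stepsize by a common deterministic rule from the norms of its current and past stochastic gradients.*

**Corollary 4 (exact complexity).** *Assume (R) and $\zeta\ge\sigma$. In the non-convex case let $W$ be walk-regular. Then*
$$T^\star\asymp\begin{cases}N+HD,&D\le N,\\[1mm] \tau N\Big(1+\dfrac{\log(1+D/N)}{\log(1/\lambda)}\Big),&D>N,\end{cases}$$
*up to a logarithmic factor in the strongly convex case. For $D\le N$ it suffices that $\zeta\ge\sigma/\sqrt H$.*

*For convex problems on walk-regular networks, $T^\star\asymp\mathcal T$ under (R) or (R′), with no relation between $\zeta$ and $\sigma$.*

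The expected consensus rate assumption of Koloskova et al. allows independent random mixing matrices. It requires only that each aligned window of $\tau$ matrices contracts the expected squared distance to consensus by a factor $1-p$.

**Corollary 5 (changing topologies).** *Let $p\le1/2$ and $\zeta\ge\sigma$, and assume (R) with $\chi=1$. Over all mixing processes with parameters $(p,\tau)$, the worst-case complexity of the best schedule is*
$$\Theta\Big(N+\frac\tau p\,N\log\Big(1+\frac DN\Big)\Big),$$
*again up to a logarithmic factor in the strongly convex case.*

### 5.3 Discussion

**Drift is expensive because of noise.** A gradient is reliable only when the workers nearly agree. Between two moments of agreement, a schedule can take many small steps, whose total length is limited by drift. Or it can take one large step, which uses a single sample per worker. The first option costs $HD$ iterations and the second about $HN$. The theorems show that no combination does better.

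**Without noise the polynomial term disappears.** For $\sigma=0$, Corollary 5 gives $\frac\tau p\kappa\log(\zeta/G)$, whereas the constant-stepsize rate is $\frac\tau p\kappa\zeta/G$. Noiseless instances therefore cannot establish the polynomial term for general schedules.

**The switch does not depend on the network.** The best pattern changes at $D=N$, that is, at $\zeta G=G^2+\sigma^2/n$.

## 6 Special Cases: Highlights

### 6.1 Transient times

Suppose that (R) holds and that some schedule attains the centralized complexity $O(N)$. If $H$ exceeds a sufficiently large constant, (2) and the lower bounds force $HD\lesssim N$. Hence $G\lesssim\sigma^2/(n\zeta H)$. Linear speedup therefore cannot begin before the following times, up to constants.

| non-convex | convex | strongly convex |
|---|---|---|
| $LF_0\,n^3H^4\zeta^4/\sigma^6$ | $L^2R_0^2\,n^3H^4\zeta^4/\sigma^6$ | $(L/\mu)\,nH^2\zeta^2/\sigma^2$ |

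For $\zeta\ge\sigma/\sqrt H$, a constant stepsize attains these times, up to a logarithm in the last column.

### 6.2 Local SGD

For $W=J$ and $\zeta\ge\sigma$, Corollary 4 gives $T^\star\asymp N+\tau\min\{N,D\}$.

The proof of Theorem 3(c) counts gossip steps regardless of when they occur. Under its hypotheses, non-convex local SGD therefore needs
$$\Omega\Big(LF_0\min\Big\{\frac{\sigma^2}{n\epsilon^2},\ \frac{\zeta}{\epsilon^{3/2}}\Big\}\Big)$$
communication rounds. This holds for any real stepsizes, any number of local steps and any predetermined synchronization times.

## 7 Extensions

We determined the complexity of decentralized SGD under its best stepsize schedule. On heterogeneous data, improving these rates requires a change to the algorithm.

Several cases remain open. We do not treat arbitrary worker-specific stepsizes, or negative stepsizes in the convex cases. The non-convex bound needs a walk-regular network. The term $\sigma\sqrt Q$ is proved necessary only in the convex class on such networks. Finally, we do not know whether negative steps can remove the logarithm when $D>N$.

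# Appendix

Section A proves the upper bounds and the corollaries. Section B contains two lemmas. Sections C and D prove the lower bounds.

## A Proof of Theorem 1 and the Corollaries

### A.1 Theorem 1

Let $\Xi_t=\frac1n\sum_i\mathbb E\|x_i^{(t)}-\bar x^{(t)}\|^2$, $e_t=\mathbb Ef(\bar x^{(t)})-f^\star$ and $d_t=\mathbb E\|\bar x^{(t)}-x^\star\|^2$. We use the descent inequalities of Koloskova et al. (2020, Lemmas 8 and 11), with a relaxed constant. For a step of size $\eta\le1/(12L)$, they state in the convex and non-convex cases, respectively, that
$$d_{t+1}\le(1-\tfrac{\eta\mu}2)d_t-\eta e_t+3\eta^2\sigma^2/n+3\eta L\Xi_t,\tag{3}$$
$$e_{t+1}\le e_t-\tfrac\eta4\mathbb E\|\nabla f(\bar x^{(t)})\|^2+L\eta^2\sigma^2/n+\eta L^2\Xi_t.\tag{4}$$
Steps of size zero leave $\bar x$ unchanged.

Fix a pattern and run $S$ active steps with
$$\eta=\frac{c}{L\,\big(1+\Lambda+\sigma^2/(nG^2)+\Gamma/G\big)}.$$
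Let $X^{(t)}$ and $g^{(t)}$ have the workers' iterates and stochastic gradients as columns. Then
$$X^{(t)}(I-J)=-\eta\sum_{s<t\text{ active}}g^{(s)}\big(W^{\delta(s,t)}-J\big).\tag{5}$$
On pairs of active times, the kernel $\lambda^{\delta(s,t)}$ has row and column sums at most $\Lambda$.

**Convex cases.** Give the $m$-th active step weight proportional to $(1-\eta\mu/2)^{-m}$. Let $\Xi$ and $e$ be the weighted averages of $\Xi_t$ and $e_t$.

We have $\eta\mu h\le c(1-\lambda^k)$. So if $\delta(s,t)=jk$, the ratio of the two weights is at most $\exp\big(c(1-\lambda^k)(j+1)\big)$. After multiplication by the square root of this ratio, the kernel has row and column sums at most $2\Lambda$.

Split each stochastic gradient into $\nabla f_i(x^\star)$, the noise at $x^\star$, and $\nabla F_i(x_i,\xi)-\nabla F_i(x^\star,\xi)$. In root mean square, the first part contributes at most $\eta\zeta\Lambda$ to (5). By independence, the second contributes at most $\eta\sigma\sqrt Q$. By smoothness and convexity, the third has mean square at most $2L^2\Xi_s+4Le_s$ at time $s$. The Schur test gives
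$$\sqrt\Xi\le\eta\Gamma+2\eta\Lambda\sqrt{2L^2\Xi+4Le}.$$
Hence $3L\Xi\le CL\eta^2\Gamma^2+e/2$. Telescoping (3) yields
$$e\le\frac{2R_0^2}{\eta\sum_{m=1}^S(1-\eta\mu/2)^{-m}}+C\Big(\frac{\eta\sigma^2}n+L\eta^2\Gamma^2\Big).$$
The second term is at most $\epsilon/2$. So is the first for $S=O(\kappa/(\eta L))$, with an extra logarithm when $\mu>0$. Jensen's inequality gives the goal.

**Non-convex case.** Split the stochastic gradient into four parts: $\nabla f(\bar x)$, the difference $\nabla f_i(\bar x)-\nabla f(\bar x)$, the noise, and $\nabla f_i(x_i)-\nabla f_i(\bar x)$. The first part cancels in (5). The noises are orthogonal in $L^2$ across workers and times. With uniform weights we get
$$\sqrt\Xi\le\eta\Gamma+\eta\Lambda L\sqrt\Xi,$$
so $\Xi\le4\eta^2\Gamma^2$. Telescoping (4) again shows that $S=O(\kappa/(\eta L))$ suffices.

In all cases the $S$ steps take at most $\tau kS/h+\tau$ iterations. Every pattern satisfies $\frac{\tau k}h\Lambda\le H$, and the theorem follows. ∎

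### A.2 Corollary 4

We first evaluate $\mathcal T_0$. Its objective equals
$$\frac{\tau k}h(N-D)+\frac{\tau kD}{1-\lambda^k}.$$
If $D\le N$, it is minimized at $(\tau,1)$, with value $N+(H-1)D\asymp N+HD$.

If $D>N$, it is minimized with $h=1$. The case $\lambda=0$ is then immediate. Otherwise put $\alpha=\log(1/\lambda)$ and $\beta=\log(1+D/N)$, so that the objective is
$$\tau k\Big(N+\frac{D}{e^{\alpha k}-1}\Big).$$
At $k=\lceil\beta/\alpha\rceil$ this is at most $2\tau N(1+\beta/\alpha)$. It is always at least $\tau kN$. For $k<\beta/(2\alpha)$, monotonicity of $x/(e^x-1)$ shows that it is also at least
$$\frac{\tau D}\alpha\cdot\frac{\beta/2}{\sqrt{1+D/N}-1}\ge\frac{\tau N\beta}\alpha .$$
Thus $\mathcal T_0$ has the stated order.

If $\zeta\ge\sigma$, then $\sqrt Q\le\Lambda$ gives $\mathcal T\le2\mathcal T_0$. If $D\le N$ and $\zeta\ge\sigma/\sqrt H$, the pattern $(\tau,1)$ has $Q\le H$, so $\mathcal T\le N+2HD$. Theorems 1–3 finish the proof. ∎

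### A.3 Corollary 5

Put $\lambda=\sqrt{1-p}$. For the lower bound, apply Corollary 4 to $W=\lambda I+(1-\lambda)J$.

For the upper bound, note that $g^{(s)}$ is independent of the matrices that multiply it in (5). Each complete window therefore contracts its centered part by $\lambda$ in $L^2$. The kernel sums are at most $2H$ for the pattern $(\tau,1)$, and at most $\Lambda$ for $(1,k)$.

Bound the noise by the triangle inequality, using $\sigma\le\zeta$. The rest of A.1 changes only in its constants. It gives $O(N+HD)$ for the first pattern, and $O(HN\log(1+D/N))$ for the second when $D>N$. ∎

## B Technical Preliminaries

The first lemma compares an arbitrary schedule with a pattern. In its applications, $b_t$ is the length of a useful step.

**Lemma 6.** *Let $b_0,\dots,b_{T-1}\ge0$ have sum $M>0$, and suppose $\sum_tb_t^2\le M^2/N'$ with $N'\ge512$. Let $r>0$ and $\sigma'\ge0$. Suppose that whenever $b_t>0$,*
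$$\zeta\sum_{s<t}b_s\lambda^{\delta(s,t)}\le r,\qquad \sigma'^2\sum_{s<t}b_s^2\,q(\delta(s,t))\le r^2 .$$
*Then some pattern satisfies*
$$\frac{\tau k}h\Big(N'+\frac Mr\big(\zeta\Lambda+\sigma'\sqrt Q\big)\Big)\le C(T+H).$$

*Proof.* After appending at most $3H$ zeros, we may assume $T=R\tau$ with an integer $R\ge2/(1-\lambda)$. Put
$$\beta=\frac M{16R},\qquad F_K(s)=\sum_{t>s}b_tK(\delta(s,t)).$$
Write $F_\lambda$ for the case $K(j)=\lambda^j$.

**A typical time.** Draw $s$ with probability $b_s/M$. Each of the following properties fails with probability at most $1/8$:

1. $b_s\ge\beta/\tau$;
2. $b_s\le8M/N'$;
3. $\zeta F_\lambda(s)\le8r$;
4. $\sigma'^2b_sF_q(s)\le8r^2$;
5. $\sum_{t\ge s,\ \delta(s,t)\le j}b_t\ge\beta(j+1)$ for all $0\le j<R$.

Property 1 is immediate. Properties 2–4 follow from Markov's inequality, after exchanging the sums in 3 and 4.

For property 5 we use the covering argument of the one-sided maximal inequality. Take the first violating $s$ together with a violating interval, and repeat beyond the end of that interval. The resulting intervals cover all violating indices. They meet disjoint sets of length-$\tau$ blocks among the first $2R$ blocks. Their total mass is therefore at most $2R\beta=M/8$.

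Fix an $s$ with all five properties and write $b=b_s$.

**The pattern.** Both kernels satisfy $K(j+1)\le\lambda K(j)$. Property 5 and summation by parts give
$$F_K(s)\ge\sum_{j<R}\alpha_jK(j),\qquad\text{where }\ \alpha_0+\dots+\alpha_j=\big(\beta(j+1)-b\big)_+ .$$
Since $\lambda^{R/2}\le1/2$, any sum of at least $R/2$ consecutive terms of $K$ is at least half of the whole tail starting there.

If $b\le\beta/2$, take $h=\lfloor\beta/b\rfloor\le\tau$ and $k=1$. Every $\alpha_j$ is at least $\beta/2$, so
$$F_K(s)\ge\frac\beta4\sum_{j\ge0}K(j)\ge\frac b4K[h,1].$$

If $b>\beta/2$, take $k_0=\lceil b/\beta\rceil$, $h=1$ and $k=2k_0$. Property 2 gives $k_0\le\lceil R/4\rceil\le R/2$. Also $\alpha_j=\beta$ for $j\ge k_0$. Hence
$$F_K(s)\ge\frac\beta2\sum_{j\ge k_0}K(j)\ge\frac{\beta k_0}2\sum_{j\ge1}K(jk)\ge\frac b2K[1,k].$$

In both cases $\tau k/h\le4\tau b/\beta=64Tb/M$. Properties 2–4 give $bN'\le8M$ and $b(\zeta\Lambda+\sigma'\sqrt Q)\le38r$. Multiplying these estimates proves the claim. ∎

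The second lemma makes a smooth function bounded below without changing it at the points of interest. It is a variant of the regularization of Lasry & Lions (1986).

**Lemma 7.** *Let $\Phi$ be $L$-smooth. There is an $L$-smooth function $f\ge-F_0$ that has the same value and gradient as $\Phi$ at every $x$ with*
$$\Phi(x)-\|\nabla\Phi(x)\|^2/(2L)\ge-F_0 .$$

*Proof.* The functions $A_1=\frac L2\|x\|^2-\Phi$ and $A_2=\frac L2\|x\|^2+F_0$ are convex and $2L$-smooth. Their conjugates are $\frac1{2L}$-strongly convex. Thus $A_3=(\max\{A_1^*,A_2^*\})^*$ is convex and $2L$-smooth, and $A_3\le\min\{A_1,A_2\}$.

Set $f=\frac L2\|x\|^2-A_3$. It is $L$-smooth and satisfies $f\ge\max\{\Phi,-F_0\}$.

At $u=\nabla A_1(x)$, a direct computation gives
$$A_1^*(u)-A_2^*(u)=\Phi(x)-\|\nabla\Phi(x)\|^2/(2L)+F_0 .$$
If this is non-negative, then $A_3(x)\ge\langle u,x\rangle-A_1^*(u)=A_1(x)$. So the non-negative function $f-\Phi$ vanishes at $x$, and hence so does its gradient. ∎

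## C Lower Bound in the Convex Cases

Put $\sigma'=\sigma$ for part 1 of Theorem 2, where $\mu=0$. Put $\sigma'=0$ otherwise.

### C.1 The instance

Let $E=4\cdot10^4\epsilon$. Let $\nu=E/R_0^2$ in the convex case and $\nu=\mu$ in the strongly convex case. Set
$$B=\sqrt{E/\nu}\le R_0,\qquad r=\sqrt{4E/L},\qquad \omega_i=\tfrac12\big(1+\|v_i\|^2\big).$$
The $\omega_i$ have mean one and lie in $[\frac12,\chi]$. We also have $\nu\asymp L/\kappa$, $Lr\asymp G$ and $\nu\le L/(4\chi)$.

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(s)=\min\{s_+,1\}$. For $x=(y,u,w)$ with $y\in\mathbb R$, $u=(u',u'')\in\mathbb R^n\times\mathbb R^d$ and $w\in\mathbb R^d$, define
$$f_i(x)=\frac\nu2\big((y-B)^2+\|w\|^2\big)+\frac\mu2\|u\|^2-\zeta\langle v_i,u'\rangle+\omega_iE\,\psi\Big(\sqrt{1+\frac{\|u\|^2}{r^2\omega_i}}+\frac yB-2\Big).$$
The last term pushes $y$ away from its optimum whenever $u$ is large. The variable $w$ records the noise.

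Each $f_i$ is $\mu$-strongly convex, with smoothness at most $\nu+2E/r^2+\omega_i\nu\le L$. The average $f$ is non-negative and vanishes at $x^\star=(B,0,0)$. The heterogeneity at $x^\star$ is exactly $\zeta$.

Add independent $\mathcal N(0,\frac{\sigma^2}{2d}I)$ noise to each gradient in $w$. If $\sigma'>0$, do the same in $u''$. The noise is additive, so the sample functions are convex and $L$-smooth.

As $d\to\infty$, the Gram matrix of each family of $nT$ noise vectors converges in probability to $\frac{\sigma^2}2I$. Choose $d$ so that, with probability at least $3/4$, each family satisfies
$$\frac{\sigma^2}4\sum\gamma_{i,t}^2\le\Big\|\sum\gamma_{i,t}\xi_{i,t}\Big\|^2\le\sigma^2\sum\gamma_{i,t}^2\qquad\text{for all real }(\gamma_{i,t}).\tag{6}$$

The rest of the proof is deterministic on this event. Take any schedule in the allowed range, which lies in $[0,1/\nu]$, and any output with $f(\hat x)\le2\epsilon$. We show that $T$ must be large.

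### C.2 Most weight lies on quiet steps

Let $\psi'_{i,t}$ be the value of $\psi'$ at worker $i$ at time $t$, and let $\pi_t=\frac1n\sum_i\omega_i\psi'_{i,t}\in[0,1]$. Gossip preserves averages, so
$$\bar y_{t+1}=(1-\nu\eta_t)\bar y_t+\nu\eta_tB(1-\pi_t),\qquad \bar w_{t+1}=(1-\nu\eta_t)\bar w_t-\eta_t\bar\xi_t .$$
In particular $\bar y_t\ge0$.

For output weights $\theta_o$, put
$$a_t=\eta_t\sum_{o>t}\theta_o\prod_{t<l<o}(1-\nu\eta_l).$$
Then $0\le a_t\le\eta_t$ and $\nu\sum_ta_t\le1$, and
$$\hat y=B\nu\sum_ta_t(1-\pi_t),\qquad \hat w=-\sum_ta_t\bar\xi_t .$$
We have $\frac\nu2\big((\hat y-B)^2+\|\hat w\|^2\big)\le2\epsilon$. Together with (6), this gives
$$\nu\sum_ta_t(1-\pi_t)\ge0.99,\qquad \sigma^2\sum_ta_t^2\le16n\epsilon/\nu.\tag{7}$$

Call $t$ *quiet* if $\pi_t\le1/20$. Let $b_t=a_t$ at quiet times and $b_t=0$ otherwise. By (7), $\nu\sum_ta_t\pi_t\le0.01$. Therefore
$$M=\sum_tb_t\in\Big[\frac1{2\nu},\frac1\nu\Big].$$

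### C.3 Quiet steps require agreement

Define
$$m_t=\sum_{s<t}\eta_s\lambda^{\delta(s,t)}\prod_{s<l<t}(1-\mu\eta_l),\qquad V_t=\sum_{s<t}\eta_s^2\,q(\delta(s,t)).$$

**Lemma 8.** *At every quiet time, $\zeta^2m_t^2+\sigma'^2V_t/4\le(64r)^2$.*

*Proof.* We drop the index $t$. Unrolling (1) gives $u_i=\bar u+z_i+e_i$. Here $z_i$ is the centered response to the linear term and the noise, and $e_i$ is the centered response to the $\psi$-term.

The $u'$-part of $z_i$ is $\zeta mv_i$. By (6) and walk-regularity, its $u''$-part has squared norm between $\sigma'^2V/4$ and $\sigma'^2V$. When $\sigma'=0$ this part vanishes, and walk-regularity is not needed.

Give worker $i$ probability $\omega_i/n$, and put
$$\rho_i=\frac{\|\bar u+z_i\|}{r\sqrt{\omega_i}},\qquad \Delta_i=\frac{\|e_i\|}{r\sqrt{\omega_i}}+\frac{|y_i-\bar y|}B .$$
Since $\bar y\ge0$, the argument of $\psi$ at worker $i$ is at least $\rho_i-\Delta_i-2$.

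The $z_i$ sum to zero, so the second moment $\rho^2$ of $\rho_i$ satisfies
$$r^2\rho^2=\|\bar u\|^2+\frac1n\sum_i\|z_i\|^2\ge\zeta^2m^2+\sigma'^2V/4.\tag{8}$$
We have $\|z_i\|^2\le8\omega_i\cdot\frac1n\sum_j\|z_j\|^2$ and $1\le2\omega_i$. Hence $\rho_i^2\le10\rho^2$. It follows that $\rho_i\ge\rho/2$ with probability at least $3/40$.

Averaged uniformly over workers, the gradient of the $\psi$-term has root mean square at most $E/r=Lr/4$ in $u$, and at most $\nu B\sqrt\chi$ in $y$. Because $\|W^j-J\|=\lambda^j$ and $\nu\ge\mu$, the centered responses are at most $m$ times as large. Under the weights $\omega_i/n$, the $L^2$ norm of $\Delta_i$ is thus at most $Lm/4+\nu\chi m\le Lm$.

Suppose $\rho\ge\max\{12,32Lm\}$. Then $\Delta_i\ge\rho/4$ with probability at most $1/64$. So $\psi'_i=1$ with probability at least $\frac3{40}-\frac1{64}>\frac1{20}$, and $t$ is not quiet. At a quiet time we therefore have
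$$\rho<\max\{12,\ 32Lm\}.\tag{9}$$

Under (R), inequality (8) gives $32Lm\le32Lr\rho/\zeta\le\rho/2$.

Under (R′), split the sum defining $m$ at $\delta=\lceil\log(2H)/(1-\lambda)\rceil$. The older terms total at most $1/L$, because $\eta_s\le1/L$. There are at most $3H\log(2H)$ recent terms. Cauchy–Schwarz and $\lambda^{2j}\le nq(j)$ give
$$m\le\frac1L+\sqrt{3nH\log(2H)\,V}.$$
By (8) and (R′), this implies $32Lm\le32+\rho/2$.

In both regimes (9) yields $\rho\le64$, and (8) proves the lemma. ∎

### C.4 Proof of Theorem 2

Let $\tilde m_t=\frac12\sum_{s<t}b_s\lambda^{\delta(s,t)}$. We claim that $m_t\ge\tilde m_t$. Indeed, $\mu\tilde m_t\le1/2$, so by induction
$$(1-\mu\eta_t)m_t+\eta_t\ \ge\ \tilde m_t+\eta_t(1-\mu\tilde m_t)\ \ge\ \tilde m_t+b_t/2 .$$
A gossip step multiplies both sides by $\lambda$, which proves the claim.

By Lemma 8 and $b_t\le\eta_t$, the sequence $(b_t)$ satisfies both constraints of Lemma 6, with $128r$ in place of $r$. By (7) and $b_t\le1/L$, we may take
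$$N'=\max\Big\{LM,\ \frac{M\sigma^2}{32n\epsilon}\Big\}\asymp N .$$
If $\sigma^2\ge nG^2$, the second entry alone has order $N$. It does not use $\eta_t\le1/L$, which gives part 2. In either case $N'\ge512$, because $\kappa\ge C_0$.

Since $M/r\asymp\kappa/G$, Lemma 6 bounds $\mathcal T_0$ (if $\sigma'=0$) or $\mathcal T$ (if $\sigma'=\sigma$) by $C(T+H)$. By (2), the quantity being bounded is at least $\kappa H\ge C_0H$. The additive $H$ can therefore be absorbed. ∎

## D Lower Bound in the Non-Convex Case

### D.1 The instance

Fix two smooth functions:

- an even $\varphi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$;
- an $8$-periodic $P$ with $P(0)=0$, $|P'|\le1$, and $P'=1$ on $[0,3]$.

Let $A\ge2$ be a large absolute constant, and put
$$a=2G,\qquad \ell=\frac{Aa}L,\qquad \eta_*=\frac{Ana^2}{L\sigma^2}.$$
A radius $r\ge\ell$ will be chosen below.

The variables are $y\in\mathbb R$, $u\in\mathbb R^n$, one block $w^{[t]}\in\mathbb R^n$ for each $t<T$ with $\eta_t\ne0$, and a final spare block. Define
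$$\Phi=-ay+a\ell\,\varphi\Big(\frac{\|u\|}r\Big)P\Big(\frac y\ell\Big)+\sum_{t:\,\eta_t\neq0}\frac{a^2\eta_t^2}{\eta_*}\,\varphi\Big(\frac{2\sqrt n\,\|w^{[t]}\|}{\sigma|\eta_t|}\Big).$$
If $\sigma=0$, omit the blocks and let $\eta_*=\infty$.

The first term is a slope. The second turns it into a staircase for workers that have drifted. The third raises the function value by an amount proportional to each squared step.

The Hessian of $\Phi$ is block diagonal, and each block has norm at most $CL/A\le L$. Let $f$ be given by Lemma 7, and set
$$f_i=f-\zeta\langle v_i,u\rangle .$$
The heterogeneity equals $\zeta$ everywhere.

At a point $x$, worker $i$ observes $\nabla f_i(x)\pm\sigma e$ with a fair random sign. Here $e$ is the $i$-th basis vector of the first block that vanishes at $x$, and $e=0$ if no block vanishes. Only finitely many points can be visited. So the oracle can also be realized as $\nabla(f_i\pm\gamma_i)$, where $\gamma_i$ is a $\sigma$-Lipschitz sum of disjoint bumps around those points.

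### D.2 Reduction to a planar system

First run (1) with $\Phi$ in place of $f$.

Block $w^{[t]}$ is zero at all workers up to time $t$. Afterwards, its entries at any worker are $\pm\sigma\eta_t$ times the entries of a probability vector. Its norm is then at least $\sigma|\eta_t|/\sqrt n$, and the same holds at the average iterate. Thus the block's term in $\Phi$ always has zero gradient, and its value jumps from $0$ to $a^2\eta_t^2/\eta_*$.

By induction, all workers share the same $y_t$, and $u_i^{(t)}=z_tv_i$ for a scalar $z_t$. A gradient step adds $\eta_t(V_z,V_y)$ to $(z,y)$, where
$$V_z=\zeta-\frac{a\ell}r\varphi'(z/r)P(y/\ell)\in[\zeta/2,2\zeta],\qquad V_y=a\big(1-\varphi(z/r)P'(y/\ell)\big)\in[0,2a].$$
The range of $V_z$ follows from (R). A gossip step replaces $z$ by $\lambda z$.

Every worker observes the same gradient norm $(V_z^2+V_y^2+\sigma^2)^{1/2}$. A common norm-based rule therefore produces one deterministic schedule. That schedule can be computed from the planar system before the blocks are chosen, so it suffices to treat fixed schedules.

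The average iterate has $u=0$. Hence $\partial_y\Phi=-a$ there, and $\|\nabla\Phi(\bar x^{(t)})\|^2\ge4\epsilon$.

Let $\Theta$ be the continuous function with $\Theta(0)=0$ that has slope $1$ on $\ell([1,2]+8\mathbb Z)$ and slope $0$ elsewhere. Then $y\le8\Theta(y)+8\ell$. We claim it is enough to prove
$$8a\,\Theta(y_t)\le\frac{F_0}2+\frac{a^2}{\eta_*}\sum_{s<t}\eta_s^2\qquad\text{for all }t\le T.\tag{10}$$

Indeed, $|P|\le4$, and $\|\nabla\Phi\|\le Ca$ at all local and average iterates. At these points (10) and $\kappa\ge C_0$ give
$$\Phi-\frac{\|\nabla\Phi\|^2}{2L}\ \ge\ -\frac{F_0}2-12a\ell-\frac{Ca^2}L\ \ge\ -F_0 .$$
By Lemma 7, the run on $f$ coincides with the run on $\Phi$, with the same gradients at the averages. Also $f(0)=0$ and $f\ge-F_0$, so the instance belongs to the class.

### D.3 Non-negative stepsizes: parts (a) and (b)

Take $r=\ell$. Consider a step with $z_t\ge2r$ and $\eta_t\le1/L$. Modulo $8$, if $y_t/\ell\in[0,3]$, then $y$ does not move. If $y_t/\ell\in(3,8)$, then $y$ increases by at most $2a/L\le\ell$. In both cases $\Theta(y)$ is unchanged.

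Any other step increases $8a\Theta(y)$ by at most $16a^2\eta_t$. If $\eta_t\ge16\eta_*$, this is at most the increase of the right side of (10). In part (b) we have $16\eta_*\le1/L$, so this covers all steps longer than $1/L$.

Consequently, if (10) fails, the sequence
$$b_t=\eta_t\,\mathbf 1\{z_t<2r,\ \eta_t<16\eta_*\}$$
has sum $M\ge F_0/(32a^2)$.

Its entries are at most $\min\{1/L,16\eta_*\}$, so Lemma 6 applies with $N'\ge cN$. Since $V_z\ge\zeta/2$, whenever $b_t>0$ we have
$$\zeta\sum_{s<t}b_s\lambda^{\delta(s,t)}\le2z_t\le4\ell .$$
Also $M/\ell\ge c\kappa/G$. Lemma 6 with $\sigma'=0$ gives $\mathcal T_0\le C(T+H)$. As in C.4, this implies $T\ge c\,\mathcal T_0$. For smaller $T$, condition (10) holds. ∎

### D.4 Arbitrary real stepsizes: part (c)

First, we always have
$$8a\Theta(y_t)\le16a^2\sum_{s<t}|\eta_s|\le\frac{a^2}{\eta_*}\sum_{s<t}\eta_s^2+64a^2\eta_*T .$$
Since $F_0/(a^2\eta_*)\asymp N$, condition (10) holds for $T<cN$.

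It remains to treat $T<cH\min\{N,D\}$. Negative steps can undo drift, so we no longer count steps taken near consensus. Instead we use a quantity that the gradient flow conserves in both directions of time.

Put $U=r/\zeta$, and assume for now that $aU/\ell$ is below a small absolute constant. The flow lines solve $dy/dz=\vartheta(z,y)$, where $\vartheta=V_y/V_z$. Since $r\ge\ell$ and $\zeta\ge a$,
$$0\le\vartheta\le\frac{4a}\zeta,\qquad |\partial_z\vartheta|\le\frac{Ca}{\zeta r},\qquad |\partial_y\vartheta|\le\frac{Ca}{\zeta\ell}.\tag{11}$$
Let $Y(z,y)$ be the height at $z=0$ of the flow line through $(z,y)$, and let $I=\Theta\circ Y$. The function $Y$ is smooth and satisfies $\partial_zY=-\vartheta\,\partial_yY$.

**Regularity of $I$.** For $|z|\le2r$, the bounds (11) give
$$|Y-y|\le8aU\le\ell/2,\qquad 0<\partial_yY\le e^{CaU/\ell}\le2 .$$

For $|z|\ge2r$, the flow fixes every $y$ in $\ell([0,3]+8\mathbb Z)$, and it preserves each gap between these intervals. The functions $I(\pm2r,\cdot)$ are constant on each gap, because $|Y-y|\le\ell/2$ at $z=\pm2r$. Therefore $I(z,y)=I(\pm2r,y)$ whenever $\pm z\ge2r$.

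Moreover, a flow line with $Y\in\ell([1,2]+8\mathbb Z)$ lies in the interior of a fixed interval for all $|z|\ge2r$. So $\partial_yY\le2$ along the whole line. Altogether,
$$|I-\Theta(y)|\le\ell,\qquad 0\le\Theta'(Y)\,\partial_yY\le2,\qquad |\partial_zI|\le\frac{8a}\zeta\,\mathbf 1\{|z|\le2r\},$$
where the last two bounds hold for either one-sided derivative.

**Gradient steps.** Parametrize a step of size $\eta$ by $\alpha\in[0,1]$. Let $\vartheta_\alpha$ be the value of $\vartheta$ along it, and let $V_z$ be evaluated at its start. For almost every $\alpha$,
$$\frac{dI}{d\alpha}=\Theta'(Y)\,\partial_yY\cdot\eta V_z\,(\vartheta_0-\vartheta_\alpha).$$
The step moves $z$ by at most $2\zeta|\eta|$ and $y$ by at most $2a|\eta|$. By (11), it changes $I$ by at most
$$Ca\eta^2\Big(\frac1U+\frac a\ell\Big)\le\frac{Ca\eta^2}U .$$
This holds for every real $\eta$.

**Gossip steps.** The segment from $z$ to $\lambda z$ meets $[-2r,2r]$ in a set of length at most $2r(1-\lambda)$. So a gossip step changes $I$ by at most $16aU(1-\lambda)$.

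**Conclusion.** Let $R$ be the total number of gossip steps. Summing the two estimates gives, for an absolute constant $C_1$,
$$8a\Theta(y_t)\le8a\ell+\frac{C_1a^2}U\sum_{s<t}\eta_s^2+C_1a^2U(1-\lambda)R .$$

Choose $U=\max\{C_1\eta_*,\ \ell/\zeta\}$. Then $r\ge\ell$. Also
$$\frac{aU}\ell=\max\Big\{\frac{C_1na^2}{\sigma^2},\ \frac a\zeta\Big\},$$
which is as small as required once $C_0$ is large. Finally, $8a\ell\le F_0/4$.

Thus (10) holds whenever
$$(1-\lambda)R\le\frac{F_0}{4C_1a^2U}\asymp\min\{N,D\}.$$
Since $(1-\lambda)R\le T/H$, this proves part (c). The argument did not use the times at which gossip occurs, so it also proves the bound of Section 6.2. ∎
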